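\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{rmk}[lem]{Remark}
\newtheorem{exm}[lem]{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\lrarr}{\leftrightarrow}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\hp}{hp}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\title{Dependency among Many Variables in DAG Models\\ with Hidden Variables}
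\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evans (2021) proved that dense connection decides whether two observed
variables in a hidden variable DAG can coincide while the remaining ones are
independent of them and of each other. He left open the case of three or more
variables. We extend dense connection to sets of any size, using a closure
operation that acts on subspaces rather than on vertices. The variables in a
densely connected set can always be made equal in this way, with any common
law. Conversely, if piecewise smooth structural equations give them a common
value that has a density, then the set is densely connected. The same
criterion modulo primes is exact for additive discrete models. We determine
how large the other variables need to be in the worst case, and show that
testing the criterion is equivalent to polynomial identity testing. For three
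or more variables, the answer is not determined by the nested Markov model.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a directed acyclic graph (DAG) model, each variable is computed from its
parents and some noise. When some of the variables are hidden, they can carry
information between observed vertices without leaving any trace in the
variables along the way.

\begin{exm}\label{exm:intro}
Let $H_0,H_1,H_2,H_3$ be hidden variables, independent and uniform on the
integers modulo $q$. We observe six variables, given modulo $q$ by
\begin{align*}
X_{u_1}&=H_0+H_1 & X_{a_1}&=X_{u_1}+H_2+H_3\\
X_{u_2}&=H_0+H_2 & X_{a_2}&=X_{u_2}+H_1+H_3\\
X_{u_3}&=H_0+H_3 & X_{a_3}&=X_{u_3}+H_1+H_2.
\end{align*}
No vertex is a parent of all of $a_1,a_2,a_3$, but each $X_{a_i}$ equals
$K=H_0+H_1+H_2+H_3$. Moreover
\[
X_{u_1}+X_{u_2}+X_{u_3}-K=2H_0 .
\]
If $q$ is odd, the hidden variables can be recovered from
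$K,X_{u_1},X_{u_2},X_{u_3}$, so these four variables are mutually independent.
If $q=2$, then $K$ is a function of the other three. We will see that no
arrangement of xor gates on this graph repairs the failure, however many bits
each vertex holds.
\end{exm}

For two variables the modulus never matters. The example shows that a
criterion for larger sets has to be sensitive to arithmetic as well as to
paths. This paper gives such a criterion.

\subsection{Previous Work and Contribution}

The nested Markov model of \citet{richardson23} accounts for the equality
constraints of discrete hidden variable DAG models \citep{evans18}.
\citet{shpitser18} introduced \emph{densely connected} pairs of vertices,
which are those that no nested constraint separates. Our starting point is
Theorem 6.4 of \citet{evans21}: a pair can be given any joint law, with the
other observed variables independent of it and of one another, precisely when
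it is densely connected. Section 9.1 of that paper asks when a larger set of
variables can be made equal, and observes that the pairwise answer does not
carry over directly.

Several results bear on this question. A common ancestor is necessary
\citep{steudel15}. Inflation \citep{wolfe19,navascues20} and the method of
\citet{fraser20} test a given distribution on given finite state spaces.
\citet{ansanelli25} classify the models on three observed vertices, and many
of those on four. There is also a close relation to secret key agreement
\citep{csiszar04,chan19,mukherjee26} and to key dissemination in networks
\citep{langberg22}, although the messages there need not be independent of
each other. We know of no earlier criterion that treats arbitrary sets in
arbitrary graphs.

We define what it means for a set $A$ to be \emph{densely connected over a
field}. For pairs this is the existing notion, whatever the field. Our results
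are as follows.
\begin{itemize}
\item Piecewise smooth structural equations can give the variables in $A$ a
common continuous value, with all the required independences, if and only if
$A$ is densely connected over $\QQ$ (Theorem \ref{thm:main}). The other
variables may be discrete or continuous, and of any dimension.
\item Additive equations can give them a common value with $q$ states if and
only if $A$ is densely connected modulo each prime factor of $q$ (Theorem
\ref{thm:add}). The other variables need at most $q^{|A|-1}$ states, and this
bound is attained.
\item A related condition allows any joint law on $X_A$. For piecewise smooth
models it is also necessary if $A$ is a triple, or if no member of $A$ is an
ancestor of another (Theorem \ref{thm:joint}).
\item Dense connection over $\QQ$ can be tested in randomized polynomial time,
and is equivalent to polynomial identity testing (Theorem \ref{thm:pit}).
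\end{itemize}
Our converses restrict the structural equations, which Evans' converse for
pairs does not. Example \ref{exm:limits} shows that, from three variables
onwards, they are false without such a restriction.

Some of the tools are borrowed. Lemma \ref{lem:relay} is Evans' construction.
Transfer matrices and dependence on the characteristic are familiar from
network coding \citep{koetter03,dougherty05}. Differentiating a nonlinear
solution to obtain a linear one follows the treatment of algebraic matroids by
\citet{ingleton71}, and arithmetic with subspaces goes back to von Staudt
\citep[see][]{kuhne20}.

Sections \ref{sec:prelim} and \ref{sec:models} fix the graphs and models, and
Section \ref{sec:dense} states the criterion. Section \ref{sec:percor} solves
the linear problem, from which Section \ref{sec:main} derives the main
theorems. Complexity and examples occupy Sections \ref{sec:alg} and
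\ref{sec:exm}, and Section \ref{sec:disc} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\G$ is a finite DAG with observed vertices $V$ and hidden
vertices $J$, and hidden vertices have no parents. Every hidden variable DAG
has the same marginal model as one of this form \citep{evans16}. We write
$\pa(v)$ for the observed parents of $v$, $\hp(v)$ for its hidden parents, and
$\ch(\cdot)$ for children. Each observed vertex has a \emph{private} hidden
parent with no other child, which represents its noise and is not mentioned in
examples.

We write $v\lrarr w$ for a hidden vertex whose children are $v$ and $w$. If
all the non-private hidden vertices are of this kind, then $\G$ is the
canonical DAG of an acyclic directed mixed graph (ADMG). This is the setting
of \citet{evans21}.

Two observed vertices are \emph{siblings} if they share a hidden parent. The
\emph{districts} of a set $C\subseteq V$ are its connected components under
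this relation. For $B\subseteq S\subseteq V$, the \emph{closure}
$\langle B\rangle_S$ is the largest set $C$ with $B\subseteq C\subseteq S$
such that
\begin{itemize}
\item every vertex of $C\setminus B$ has a child in $C$, and
\item every district of $C$ meets $B$.
\end{itemize}
It exists because both properties are preserved by unions. The closure
$\langle b\rangle_S$ of one vertex is a single district, and consists of
ancestors of $b$.

Following \citet{shpitser18}, two vertices $v,w$ form a \emph{densely
connected pair} if $w$ has a child in $\langle v\rangle_V$, or $v$ has a child
in $\langle w\rangle_V$, or $\langle\{v,w\}\rangle_V$ is a single district.

From now on we fix $A\subseteq V$ with $|A|\ge2$, and write $R=V\setminus A$
for the remaining observed vertices.

\section{Markov Models}\label{sec:models}

A \emph{model} on $\G$ consists of independent variables $H_j$, $j\in J$, and
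measurable structural equations
\[
X_v=f_v\bigl(X_{\pa(v)},H_{\hp(v)}\bigr),\qquad v\in V.
\]
It \emph{isolates} $A$ if the vector $X_A$ and the variables $X_u$, $u\in R$,
are mutually independent. We say that $A$ \emph{agrees} if all the $X_a$,
$a\in A$, are almost surely equal. Their common value is denoted by $K$.

\begin{dfn}
A map between Euclidean spaces is \emph{piecewise smooth} if its domain is a
countable union of Borel sets, on each of which it coincides with a $C^\infty$
map defined on an open superset. A model is piecewise smooth if its variables
are finite dimensional real vectors, each $H_j$ has a Lebesgue density, and
each $f_v$ is piecewise smooth.
\end{dfn}

This allows arbitrary compositions of smooth maps, thresholds, maxima,
rounding and reduction modulo one. In particular, observed variables can be
discrete, and discrete hidden variables can be simulated.

\begin{dfn}
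A model is \emph{additive} if every variable, hidden or observed, is uniform
on a finite abelian group, and each $f_v$ is a homomorphism between the
corresponding groups. Variables that agree are required to have the same
group.
\end{dfn}

The xor gate and modular constructions of \citet{evans21} are of this type.

\subsection{Linear Systems}

Both classes will be reduced to an algebraic problem. A \emph{linear system}
over a field $F$ consists of finite dimensional vector spaces $\X_v$ and
$\cH_j$, together with equations
\begin{equation}\label{eq:lin}
X_v=\sum_{u\in\pa(v)}\beta_{vu}X_u+\gamma_v .
\end{equation}
Here $\beta_{vu}:\X_u\to\X_v$ is linear, and $\gamma_v$ is a linear map from
$\cH=\bigoplus_j\cH_j$ to $\X_v$ that depends only on the components in
$\hp(v)$. The equations define linear maps $X_v:\cH\to\X_v$.

The system is a \emph{linear solution} for $A$ if all the $X_a$, $a\in A$, are
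the same map $K:\cH\to\cK$, with $\cK\ne0$, and
\[
(K,X_R):\cH\longrightarrow\cK\oplus\bigoplus_{u\in R}\X_u
\]
is onto. Surjectivity plays the role of independence.

For a non-empty $B\subseteq A$, let $\G^B$ be obtained from $\G$ by deleting
the vertices in $A\setminus B$ and all edges out of $B$. Its observed vertices
are $R\cup B$. A \emph{direct solution} for $B$ is a linear solution for $B$
in $\G^B$ with $\cK=F$. Thus no equation in a direct solution takes a variable
of $A$ as an input.

\section{Densely Connected Sets}\label{sec:dense}

Some members of $A$ can receive the common value from other members. The rest
will have to generate it together.

\begin{dfn}
For $a,b\in A$, write $a\Rightarrow b$ if $a$ has a child in
$\langle b\rangle_{R\cup\{b\}}$. We call $b$ a \emph{root} of $A$ if there is
no $a\in A$ with $a\Rightarrow b$.
\end{dfn}

If $a\Rightarrow b$ then $a$ is a proper ancestor of $b$, so $A$ has at least
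one root.

\subsection{Closure of Subspaces}

Fix a field $F$ and a non-empty set $B\subseteq A$, and work in $\G^B$. Let
\[
Q=F^B/F(1,\dots,1),
\]
and let $e_b\in Q$ be the image of the $b$th unit vector. The space $Q$
records the ways in which the members of $B$ might disagree. It has dimension
$|B|-1$, and up to scaling the only relation among the $e_b$ is
$\sum_be_b=0$.

A \emph{labelling} $L$ gives each $v\in R\cup B$ a subspace $L_v\subseteq Q$,
with $L_b=Fe_b$ for $b\in B$. Form the external direct sums
\[
\cL=\bigoplus_{v\in R\cup B}L_v,\qquad \cL_B=\bigoplus_{b\in B}L_b\subseteq\cL .
\]
For $z\in L_v$, let $z[v]\in\cL$ have entry $z$ at $v$ and zero elsewhere, and
put $\ee=\sum_{b\in B}e_b[b]$. Let $\sigma:\cL\to Q$ add up the entries. A
vector $y\in\cL$ is \emph{local} if $\sigma(y)=0$ and $y$ is supported on the
children of a single hidden vertex. We write $N(L)$ for the span of the local
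vectors. In an ADMG, $N(L)$ is spanned by the vectors $z[v]-z[w]$ with
$v\lrarr w$ and $z\in L_v\cap L_w$.

\begin{dfn}\label{dfn:dense}
A labelling is \emph{closed} if, for every $u\in R$,
\begin{enumerate}
\item[(C1)] $L_u\subseteq\sum_{c\in\ch(u)}L_c$, and
\item[(C2)] $z[u]\in N(L)+\cL_B$ for all $z\in L_u$.
\end{enumerate}
The set $B$ is \emph{linked} over $F$ if $\ee\in N(L)$ for some closed
labelling $L$. The set $A$ is \emph{densely connected} over $F$ if its set of
roots is linked over $F$.
\end{dfn}

A singleton is always linked, since then $Q=0$. Conditions (C1) and (C2)
correspond to the two conditions on $\langle B\rangle_S$, and like them they
can be enforced by pruning.

\begin{lem}\label{lem:prune}
Start with $L_u=Q$ for all $u\in R$, and repeatedly make the simultaneous
replacements
\begin{equation}\label{eq:prune}
L_u\ \leftarrow\ \Bigl\{z\in L_u\cap\sum_{c\in\ch(u)}L_c\ :\
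z[u]\in N(L)+\cL_B\Bigr\},\qquad u\in R.
\end{equation}
After at most $|R|(|B|-1)$ rounds this reaches the largest closed labelling
$L^*$, and $B$ is linked if and only if $\ee\in N(L^*)$. The answer depends
only on the characteristic of $F$. For all but finitely many primes $p$, it is
the same over $\FF_p$ as over $\QQ$.
\end{lem}

\begin{proof}
A round either lowers $\sum_u\dim L_u$ or changes nothing, and it changes
nothing exactly when $L$ is closed. The space $N(L)$ and the right side of
\eqref{eq:prune} are increasing in $L$. By induction, every closed labelling
is therefore contained in every iterate. This proves the first assertion.

Each round, and the final test, can be done by Gaussian elimination, starting
from vectors with entries $0,\pm1$. The computation stays in the prime field.
Over $\QQ$ it meets only finitely many non-zero numbers. If $p$ divides none
of their numerators or denominators, then its reduction modulo $p$ is the
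computation over $\FF_p$.
\end{proof}

\begin{prop}\label{prop:pairs}
Over any field, $A=\{v,w\}$ is densely connected if and only if $v,w$ form a
densely connected pair.
\end{prop}

\begin{proof}
For $B=A$ the space $Q$ is a line, so a labelling is described by the set
$C=\{x:L_x\neq0\}\supseteq A$. The space $N(L)$ consists of the vectors that
sum to zero on each district of $C$. Hence $L^*$ corresponds to
$\langle A\rangle_V$, and $A$ is linked exactly when this is a single
district. Thus $A$ is densely connected if and only if this holds, or
$w\Rightarrow v$, or $v\Rightarrow w$.

If $w\Rightarrow v$ then $w$ has a child in $\langle v\rangle_V$. Conversely,
suppose it has such a child. If $w\notin\langle v\rangle_V$, then
$\langle v\rangle_V=\langle v\rangle_{R\cup\{v\}}$ and $w\Rightarrow v$.
Otherwise $\langle v\rangle_V$ is a connected subset of $\langle A\rangle_V$
containing both vertices, so $A$ is linked. The same holds with $v$ and $w$
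exchanged.
\end{proof}

\section{Perfect Correlation}\label{sec:percor}

We first show that linkage is what a set needs in order to generate a common
value. In the proof, $L_u$ is the space of disagreements that can be caused by
perturbing $X_u$.

\begin{prop}\label{prop:direct}
A non-empty set $B\subseteq A$ has a direct solution over $F$ if and only if
it is linked over $F$. In that case there is one with $\dim\X_u\le|B|-1$ for
all $u\in R$.
\end{prop}

\begin{proof}
Work in $\G^B$. Fix the spaces $\X_v$, with $\X_b=F$ for $b\in B$, and the
maps $\beta_{vu}$. We ask when the spaces $\cH_j$ and maps $\gamma_v$ can be
chosen to give a direct solution.

On $\X=\bigoplus_v\X_v$, equation \eqref{eq:lin} reads
$X=(I-\beta)^{-1}\gamma$, where the inverse exists by acyclicity. Define
$\delta:\X\to Q$ by $\delta(x)=\sum_bx_be_b$. Its kernel consists of the
vectors whose $B$-entries are equal, so we have a direct solution exactly when
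$\im X=\ker\delta$. Putting $\phi=\delta(I-\beta)^{-1}$, this says
$\im\gamma=\ker\phi$. The possible images of $\gamma$ are the sums
$\sum_jW_j$, where $W_j\subseteq\X$ is any subspace supported on $\ch(j)$. So
a suitable $\gamma$ exists if and only if
\begin{equation}\label{eq:span}
\ker\phi\text{ is spanned by vectors that are each supported on some }\ch(j).
\end{equation}

The identity $\phi=\delta+\phi\beta$ determines the components
$\phi_v:\X_v\to Q$ recursively:
\begin{equation}\label{eq:phi}
\phi_b(t)=te_b\quad(b\in B),\qquad
\phi_u=\sum_{c\in\ch(u)}\phi_c\beta_{cu}\quad(u\in R).
\end{equation}
Therefore $L_v=\im\phi_v$ is a labelling that satisfies (C1). Every labelling
that satisfies (C1) arises in this way with $\X_u=L_u$. Indeed, let $\phi_u$
be the inclusion of $L_u$ in $Q$. By (C1) each basis vector $z$ of $L_u$ can
be written as $\sum_{c\in\ch(u)}\phi_c(x_c)$, and we set $\beta_{cu}z=x_c$.

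Next consider the surjection $\X\to\cL$ that applies $\phi_v$ to the $v$th
entry. The preimage of $\ker\sigma$ is $\ker\phi$. The elements of $\ker\phi$
supported on $\ch(j)$ are mapped onto the local vectors supported on $\ch(j)$.
The kernel of the surjection is spanned by vectors with one non-zero entry,
and each of these is supported on the child of a private hidden vertex. It
follows that \eqref{eq:span} is equivalent to $N(L)=\ker\sigma$.

Finally, $\sigma$ maps $\cL_B$ onto $Q$ with kernel $F\ee$, so
\[
\cL=\ker\sigma+\cL_B,\qquad \ker\sigma\cap\cL_B=F\ee .
\]
If $N(L)=\ker\sigma$, these identities give (C2) and $\ee\in N(L)$.
Conversely, (C2) says that $\cL=N(L)+\cL_B$. Since $N(L)\subseteq\ker\sigma$,
this gives $\ker\sigma=N(L)+F\ee$, which equals $N(L)$ if $\ee\in N(L)$.
\end{proof}

The next lemma is Proposition 6.2 and Remark 6.5 of \citet{evans21}, in the
form that we need. Let $\Gamma$ be either $\FF_p$ or the circle $\RR/\ZZ$.

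\begin{lem}\label{lem:relay}
Suppose $a\Rightarrow b$, and put $C=\langle b\rangle_{R\cup\{b\}}$. Let
$M\in\Gamma$ be a message available to the children of $a$. Using fresh
uniform hidden coordinates, each $v\in C$ can compute from its parents a value
$Y_v\in\Gamma$, by additions and subtractions, such that $Y_b=M$. For each
fixed $M$, the $Y_u$ with $u\in C\setminus\{b\}$ are independent and uniform.
\end{lem}

\begin{proof}
Take a spanning tree of $C$ under the sibling relation. For each tree edge,
give a fresh uniform coordinate to a hidden parent of its two ends. Count this
coordinate positively at one end and negatively at the other, and let
$\varepsilon_v$ be the total at $v$. Then $\sum_v\varepsilon_v=0$. The edge
coordinates can be recovered from $(\varepsilon_u)_{u\ne b}$ by removing
leaves one at a time, so this vector is their image under an automorphism, and
is uniform.

Let each $u\in C\setminus\{b\}$ select a child $s(u)\in C$, and let $c\in C$
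be a child of $a$. Set
\[
Y_v=\varepsilon_v+\sum_{u:\,s(u)=v}Y_u+1_{\{v=c\}}M .
\]
Following $s$ from any vertex leads to $b$, so
$Y_b=\sum_v\varepsilon_v+M=M$. For fixed $M$, the vector $(Y_u)_{u\ne b}$ is a
translate of a unitriangular transformation of $(\varepsilon_u)_{u\ne b}$, and
so it is uniform.
\end{proof}

We call this construction a \emph{relay}. One might expect that feeding the
common value back into the graph could also help in more complicated ways. The
following result shows that in a linear system it cannot.

\begin{prop}\label{prop:roots}
If $A$ has a linear solution over $F$, then $A$ is densely connected over $F$.
\end{prop}

\begin{proof}
Put $\alpha_v=\sum_{a\in\pa(v)\cap A}\beta_{va}$. We replace every input from
$A$ by a free value $k\in\cK$, defining
\begin{equation}\label{eq:Y}
Y_v(h,k)=\sum_{u\in\pa(v)\cap R}\beta_{vu}Y_u(h,k)+\alpha_vk+\gamma_vh,
\qquad v\in V.
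\end{equation}
By induction $Y_v(h,Kh)=X_vh$. Writing $D_v=Y_v(0,\cdot)$, linearity gives
\[
Y_v(h,k)=X_vh+D_v(k-Kh).
\]
The map $h\mapsto(Kh,Y_R(h,0))$ is therefore an invertible transformation of
$(K,X_R)$, and so is onto. By \eqref{eq:Y}, the map
$\gamma_R=(\gamma_u)_{u\in R}$ is a unitriangular transformation of
$Y_R(\cdot,0)$, so it is onto as well. For $b\in A$, put $T_b=I-D_b$, so that
\begin{equation}\label{eq:T}
Y_b(h,k)=k+T_b(Kh-k).
\end{equation}

We claim that $T_b$ is invertible if $b$ is a root. Otherwise there is a
non-zero linear functional $\lambda$ on $\cK$ with $\lambda T_b=0$, and
\eqref{eq:T} gives $\lambda Y_b(h,k)=\lambda k$. Define functionals $\psi_v$
on $\X_v$, in reverse topological order, by
\[
\psi_b=\lambda,\qquad
\psi_u=\sum_{c\in\ch(u)\cap(R\cup\{b\})}\psi_c\beta_{cu}\quad(u\in R).
\]
Let $C=\{v\in R\cup\{b\}:\psi_v\ne0\}$. Each vertex of $C\setminus\{b\}$ has a
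child in $C$. Apply $\psi_v$ to \eqref{eq:Y} and sum over $v\in R\cup\{b\}$.
The terms $\psi_uY_u$ with $u\in R$ cancel, leaving
\begin{equation}\label{eq:cancel}
\lambda k=\sum_{v\in C}\psi_v(\alpha_vk+\gamma_vh)
\qquad\text{for all }h,k.
\end{equation}
Taking $k=0$ shows that $\sum_{v\in C}\psi_v\gamma_v=0$. Distinct districts of
$C$ have disjoint sets of hidden parents, so the sum over each district
vanishes separately. For a district not containing $b$, this would contradict
the surjectivity of $\gamma_R$. Hence $C$ is a single district, and
$C\subseteq\langle b\rangle_{R\cup\{b\}}$. Taking $h=0$ in \eqref{eq:cancel}
shows that $\alpha_v\ne0$ for some $v\in C$. This vertex has a parent
$a\in A$, so $a\Rightarrow b$. The claim follows.

Now let $B$ be the set of roots, and set $k=0$. Let each $u\in R$ output
$Y_u(h,0)$, and each $b\in B$ output $\mu T_b^{-1}Y_b(h,0)=\mu Kh$, where
$\mu$ is a fixed non-zero functional on $\cK$. No equation uses an input from
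$A$, and $h\mapsto(\mu Kh,Y_R(h,0))$ is onto. This is a direct solution for
$B$, so $B$ is linked by Proposition \ref{prop:direct}.
\end{proof}

\section{Main Results}\label{sec:main}

We now pass between linear systems and probability models. The circle
$\RR/\ZZ$ is identified with $[0,1)$.

\begin{prop}\label{prop:suff}
Let $(F,\Gamma)$ be $(\FF_p,\FF_p)$ or $(\QQ,\RR/\ZZ)$, and suppose that $A$
is densely connected over $F$. Then there is a model that isolates $A$, in
which $A$ agrees, $K$ is uniform on $\Gamma$, and each $X_u$, $u\in R$, is
uniform on $\Gamma^{|A|-1}$. Its hidden variables are uniform on powers of
$\Gamma$, and its equations are linear with integer coefficients.
\end{prop}

\begin{proof}
Take a direct solution for the set $B$ of roots, with $\dim\X_u\le|B|-1$, and
choose bases. Over $\FF_p$, uniform hidden variables make $(K,X_R)$ uniform,
by surjectivity.

Over $\QQ$ we first clear denominators. In topological order, multiply each
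$X_u$, $u\in R$, by a positive integer that makes the coefficients of its own
equation integral, and adjust the equations of its children accordingly. Then
do the same for all the $X_b$, $b\in B$, using one common integer; these
vertices have no children in $\G^B$. The result is still a direct solution,
and $(K,X_R)$ is now an integer matrix of full row rank. Read the equations
modulo one, with uniform hidden variables. The $X_b$ remain equal. The map
$(K,X_R)$ is a surjective homomorphism of tori, so it takes the uniform law to
the uniform law.

For each $b\in A\setminus B$, choose $a\in A$ with $a\Rightarrow b$ and add a
separate relay with message $X_a$. The vertices of $R$ append their relay
values as new coordinates, and $b$ outputs $Y_b$. Since $a$ is a proper
ancestor of $b$, induction shows that all of $A$ agrees. Conditionally on the
hidden variables of the direct solution, every message is fixed, so the new
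coordinates are independent and uniform by Lemma \ref{lem:relay}. Hence $K$
and all the coordinates of $X_R$ are independent and uniform.

Each $u\in R$ has at most $|B|-1+|A\setminus B|=|A|-1$ coordinates. Any
missing ones are filled with private noise.
\end{proof}

For the converse we need much less than independence.

\begin{prop}\label{prop:smooth}
Suppose that $A$ agrees in a piecewise smooth model, and that $K$ has a
Lebesgue density on $\RR^r$, $r\ge1$. Suppose also that the joint law of $K$
and the $X_u$, $u\in R$, is not singular with respect to the product of their
$|R|+1$ marginal laws. Then $A$ has a linear solution over $\RR$.
\end{prop}

\begin{proof}
By the Lebesgue decomposition, there is a Borel set $S$ with
$P((K,X_R)\in S)>0$ on which the joint law is absolutely continuous with
respect to the product law. There are countably many ways to choose one smooth
piece of each $f_v$. So there is a Borel set $E$ of values of $H=H_J$, with
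$P(H\in E)>0$, on which the $X_a$ are equal, $(K,X_R)\in S$, and the argument
of each $f_v$ lies in one fixed piece. Composing the corresponding smooth maps
in topological order gives smooth maps $g_v$, defined on an open set
containing $E$, with $X_v=g_v(H)$ whenever $H\in E$.

The following hold for almost every $h\in E$, under the law of $H$.
\begin{enumerate}
\item[(i)] The derivative $dg_a(h)$ is the same for all $a\in A$. Indeed, each
coordinate of $g_a-g_{a'}$ vanishes on $E$. The points where a smooth real
function vanishes but its gradient does not form a hypersurface, which is
null.
\item[(ii)] This common derivative is non-zero. Indeed, the critical values of
$g_a$ are null by Sard's theorem (see Appendix \ref{sec:app}), and $K$ has a
density.
\item[(iii)] For $a\in A$, the rank of $(dg_a(h),dg_R(h))$ is
$\rank dg_a(h)+\sum_{u\in R}\rank dg_u(h)$. This is Lemma \ref{lem:rank}.
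\end{enumerate}
Fix such a point $h$, and put $\X_v=\im dg_v(h)$. By the chain rule, the maps
$dg_v(h)$ satisfy equations of the form \eqref{eq:lin}, whose coefficients are
partial derivatives of the chosen smooth pieces. Restrict each $\beta_{vu}$ to
$\X_u$, and compose the equation for $v$ with a linear projection onto $\X_v$.
We obtain a linear system on the spaces $\X_v$ whose maps are still the
$dg_v(h)$. By (i) and (ii), the vertices of $A$ share one map onto a non-zero
space. By (iii), the required joint map is onto.
\end{proof}

\begin{thm}\label{thm:main}
Let $\G$ be a hidden variable DAG, and let $A$ be any set of at least two
observed vertices. The following are equivalent.
\begin{enumerate}
\item[(a)] $A$ is densely connected over $\QQ$.
\item[(b)] There is a piecewise smooth model that isolates $A$, in which $A$
agrees, $K$ is uniform on $[0,1)$, and every other observed variable is
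uniform on $[0,1)^{|A|-1}$.
\item[(c)] There is a piecewise smooth model that isolates $A$, in which $A$
agrees and $K$ has a density.
\item[(d)] There is a piecewise smooth model in which $A$ agrees, $K$ has a
density, and the joint law of $K$ and the $X_u$, $u\in R$, is not singular
with respect to the product of their marginal laws.
\end{enumerate}
If these hold, then every law on $\RR$ is the law of $K$ in some model that
isolates $A$ and in which $A$ agrees.
\end{thm}

\begin{proof}
Integer linear maps modulo one are piecewise affine, so (a) implies (b) by
Proposition \ref{prop:suff}. Clearly (b) implies (c), and (c) implies (d).
Given (d), Propositions \ref{prop:smooth} and \ref{prop:roots} show that $A$
is densely connected over $\RR$. Lemma \ref{lem:prune} then gives (a).

For the last assertion, modify the proof of Proposition \ref{prop:suff}. Each
root applies the desired quantile function to its uniform value. Each relay
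sends the image of $X_a$ under a fixed diffeomorphism $\RR\to(0,1)$, which the
recipient inverts. The proof of independence is unchanged.
\end{proof}

Part (d) shows that there is no middle ground for these models. If exact
independence is impossible, then the joint law of $K$ and the other variables
is always at total variation distance one from the product of its marginals.

\begin{thm}\label{thm:add}
Let $q\ge2$. There is an additive model that isolates $A$, in which $A$ agrees
and $K$ has $q$ states, if and only if $A$ is densely connected over $\FF_p$
for every prime $p$ dividing $q$. In that case $q^{|A|-1}$ states suffice for
each of the other observed variables.
\end{thm}

\begin{proof}
For sufficiency, take the product of independent models from Proposition
\ref{prop:suff}, one for each prime factor of $q$, counted with multiplicity.

Conversely, in such a model the variables $K$ and $X_u$, $u\in R$, are
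independent and uniform, so the homomorphism $(K,X_R)$ is onto. Let $p$ divide
$q$, and replace every group $\Lambda$ in the model by $\Lambda/p\Lambda$.
This operation respects direct sums, sums and compositions of homomorphisms,
and surjectivity. The quotient of the group of $K$ is non-zero. We obtain a
linear solution over $\FF_p$, and Proposition \ref{prop:roots} applies.
\end{proof}

By Lemma \ref{lem:prune}, the conditions of Theorem \ref{thm:main} are thus
also equivalent to the existence of such an additive model for every
sufficiently large prime $q$.

\subsection{Arbitrary Joint Distributions}

A pair that can be made equal can be given any joint law. This is false for
larger sets, as the chain $a\to b\to c$ shows, so a stronger condition is
needed. Call $A$ \emph{complete} if it can be ordered as $a_1,\dots,a_m$ so
that each of the sets
\[
B_i=\{a_i\}\cup\{a_l:l>i,\ a_i\not\Rightarrow a_l\}
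\]
is linked over $\QQ$. The order need not be topological. A pair is complete
exactly when it is densely connected.

\begin{thm}\label{thm:joint}
\begin{enumerate}
\item[(a)] If $A$ is complete, then every law on $\RR^A$ is the law of $X_A$
in a model that isolates $A$. For Gaussian laws, including singular ones, the
model can be taken to be piecewise smooth.
\item[(b)] Suppose that $|A|\le3$, or that no member of $A$ is an ancestor of
another. If every Gaussian law on $\RR^A$, including the singular ones, arises
from a piecewise smooth model that isolates $A$, then $A$ is complete.
\end{enumerate}
\end{thm}

\begin{proof}
(a) As in Proposition \ref{prop:suff}, use separate direct solutions modulo
one to make a uniform variable $K_i$ computable at every vertex of $B_i$. The
$K_i$ and all the coordinates placed on $R$ are independent. Using conditional
quantile functions, choose maps $g_i$ such that the variables
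\[
\xi_i=g_i(\xi_1,\dots,\xi_{i-1},K_i)
\]
have the desired joint law. Whenever $i<l$ and $a_i\Rightarrow a_l$, add a
relay that sends $X_{a_i}$ to $a_l$, encoded as in Theorem \ref{thm:main}.

The vertex $a_l$ works out $\xi_1,\dots,\xi_l$ in turn, and outputs $\xi_l$.
At step $i$ it uses the relayed value if $a_i\Rightarrow a_l$. Otherwise
$a_l\in B_i$, and it applies $g_i$. Relays come only from proper ancestors, so
induction along a topological order gives $X_{a_l}=\xi_l$ for every $l$. Given
the hidden variables of the direct solutions, all messages are fixed, and so
the relay coordinates are independent and uniform. Hence $A$ is isolated. For
a Gaussian law, $g_i$ is affine in $\xi_1,\dots,\xi_{i-1}$ and the normal
quantile of $K_i$, so the model is piecewise smooth.

(b) Let $C\subseteq A$ with $|C|\ge2$. Consider the law under which the
variables in $C$ equal one standard normal variable, and those in
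$A\setminus C$ are zero. Substituting these zeros gives a piecewise smooth
model on the graph with $A\setminus C$ deleted. The deletion does not change
$R$, the relation $\Rightarrow$ on $C$, or which subsets of $C$ are linked. So
by Theorem \ref{thm:main}, any subset of $A$ that contains no pair related by
$\Rightarrow$ is linked.

If $A$ itself contains no related pair, then any order works. This covers the
case in which no member is an ancestor of another. Otherwise $|A|\le3$. Choose
$a_1$ to be topologically earliest among the vertices $a$ with
$a\Rightarrow b$ for some $b$. Then $a_1$ is a root and $|B_1|\le2$, so $B_1$
contains no related pair and is linked. At most two vertices remain. If they
are related, order them along $\Rightarrow$; if not, they are linked and
either order works.
\end{proof}

\section{Algorithms and Complexity}\label{sec:alg}

The roots of $A$ are found by computing $|A|$ ordinary closures. Lemma
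\ref{lem:prune} then decides dense connection with polynomially many field
operations and zero tests. Over $\FF_p$ this takes polynomial time. Over $\QQ$
the numbers involved can become very long, and we now identify the exact
difficulty.

A \emph{straight-line program} builds an integer from $1$ by additions,
subtractions and multiplications. The problem EquSLP asks whether this integer
is zero. It lies in coRP \citep{schonhage79}, and is polynomial time
equivalent to testing whether an integer arithmetic circuit computes the zero
polynomial \citep{allender09}.

\begin{prop}\label{prop:slp}
Given a straight-line program for an integer $n$, one can construct in
polynomial time an ADMG and a set $A$ of four childless vertices such that,
for every field $F$, the set $A$ is densely connected over $F$ if and only if
$n=0$ in $F$.
\end{prop}

\begin{proof}
Let $A=\{a_0,a_1,a_2,a_3\}$. All four vertices will be roots, so we take
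$B=A$. The space $Q$ has basis $e_1,e_2,e_3$, and $e_0=-e_1-e_2-e_3$.

\emph{From integers to subspaces.} We use von Staudt's construction. For
$\{i,j,k\}=\{1,2,3\}$, put $P_{ij}(t)=F(e_i-te_j)$ and $E_{ij}=Fe_i+Fe_j$.
Comparing coefficients shows that
\begin{align*}
P_{ij}(-1)&=(Fe_0+Fe_k)\cap E_{ij},\\
P_{ik}(st)&=\bigl(P_{ij}(s)+P_{jk}(t)\bigr)\cap E_{ik},\\
F(e_1-se_2-te_3)&=\bigl(P_{12}(s)+Fe_3\bigr)\cap\bigl(P_{13}(t)+Fe_2\bigr),\\
P_{12}(s+t)&=\bigl(F(e_1-se_2-te_3)+P_{32}(1)\bigr)\cap E_{12}.
\end{align*}
The first two identities produce every $P_{ij}(1)$, and multiplication by $1$
then moves a number from any pair of indices to any other. So the program
translates into a circuit of sums and intersections, of linear size, with
inputs $Fe_0,\dots,Fe_3$ and output $W=P_{12}(n-1)+Fe_3$. We have $e_0\in W$
if and only if $n=0$ in $F$.

\emph{From subspaces to a DAG.} Give each gate of the circuit an observed
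vertex, together with a hidden parent that it shares with $a_1,a_2,a_3$. The
input gate $Fe_i$ has the single child $a_i$. The sum of gates $x,y$ has
children $x,y$. The intersection of gates $x,y$ has a single child $t$, which
is a new auxiliary vertex with $t\to x$ and $t\lrarr y$. Finally add
$a_0\lrarr o$, where $o$ is the output gate.

Label each gate with its value, and each auxiliary vertex with the value of
its intersection gate. This labelling satisfies (C1). It satisfies (C2) at a
gate because $e_1,e_2,e_3$ span $Q$. It satisfies (C2) at an auxiliary vertex
$t$ because $z[t]-z[y]$ is local. Conversely, take any closed labelling. At an
auxiliary vertex, (C1) gives $L_t\subseteq L_x$. Also (C2) gives
$L_t\subseteq L_y$, because the $t$-entry of every local vector lies in $L_y$.
Together with (C1) at the gates, induction along the circuit shows that it is
contained in our labelling. So our labelling is $L^*$, and $L^*_o=W$.

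If $e_0\in W$, then $\ee$ is the sum of the local vectors
\[
e_0[a_0]-e_0[o]\qquad\text{and}\qquad e_0[o]+e_1[a_1]+e_2[a_2]+e_3[a_3].
\]
Otherwise every local vector has zero entry at $a_0$, so $\ee\notin N(L^*)$.

\emph{From a DAG to an ADMG.} Replace a hidden vertex $j$ having more than two
children by an observed vertex $w$, with $w\to c$ and $w\lrarr c$ for each
$c\in\ch(j)$. We check that this does not affect linkage. Given a closed
labelling of the old graph, set $L_w=\sum_{c\in\ch(j)}L_c$. A local vector
$\sum_cz_c[c]$ for $j$ equals $\sum_c(z_c[c]-z_c[w])$, so the new space $N$
contains the old one. Condition (C2) at $w$ follows from the vectors
$z_c[c]-z_c[w]$, and the new labelling is closed. Conversely, for any
labelling of the new graph, an element of $N$ with zero entry at $w$ lies in
the space $N$ of its restriction to the old graph. Since $w$ has no observed
parents, closedness and the property $\ee\in N$ both pass to the restriction.
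Repeating the replacement gives an ADMG.
\end{proof}

\begin{thm}\label{thm:pit}
Deciding dense connection over $\QQ$ is equivalent to EquSLP under polynomial
time Turing reductions, even for sets of four vertices in ADMGs. In
particular, it can be done in randomized polynomial time with bounded error.
It can be done in deterministic polynomial time if and only if arithmetic
circuit identity testing can.
\end{thm}

\begin{proof}
Proposition \ref{prop:slp} gives one reduction. For the other, run the
procedure of Lemma \ref{lem:prune}, storing each rational as a numerator and a
denominator in one growing straight-line program. A field operation adds a
bounded number of instructions, and a zero test is an instance of EquSLP.
\end{proof}

Taking $n$ to be a prime $p$ in Proposition \ref{prop:slp} gives four
variables for which the additive model of Theorem \ref{thm:add} exists exactly
when $q$ is a power of $p$.

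\section{Examples}\label{sec:exm}

\begin{exm}
We extend Example \ref{exm:intro} to $A=\{a_1,\dots,a_m\}$. Let $u_i\to a_i$
for each $i$. One hidden vertex has children $u_1,\dots,u_m$. For each $i$,
another has as children $u_i$ and all $a_l$ with $l\ne i$. The case $m=2$ is
Figure 2 of \citet{evans21}.

Every $a_i$ is a root, and (C1) forces $L_{u_i}\subseteq Fe_i$. When equality
holds for each $i$, the local vectors are the multiples of
\[
\rho_0=\sum_ie_i[u_i]\qquad\text{and}\qquad
\rho_i=e_i[u_i]+\sum_{l\ne i}e_l[a_l].
\]
The vectors $\rho_i$ verify (C2), so this labelling is $L^*$. The combinations
that vanish on $R$ are the multiples of
$\rho_1+\dots+\rho_m-\rho_0=(m-1)\ee$. Hence $A$ is densely connected exactly
when $m-1\ne0$ in $F$. A continuous common value is always possible, and an
additive model with $q$ states exists if and only if $q$ is coprime to $m-1$.
\end{exm}

\begin{exm}\label{exm:size}
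Let $a_1\to u$, and let $u\to a_i$ and $u\lrarr a_i$ for $i=2,\dots,m$. Then
$a_1\Rightarrow a_i$ for each $i\ge2$, so $A=\{a_1,\dots,a_m\}$ has one root
and is densely connected over every field.

This graph shows that the bound $q^{|A|-1}$ in Theorem \ref{thm:add} cannot be
lowered, even with arbitrary structural equations. Suppose that $A$ agrees,
that $K$ takes $q$ values with positive probability, and that $X_u$ is
discrete and independent of $K$. Fix a value $x$, and put
$\pi_i(k)=P(f_{a_i}(x,H_{\hp(a_i)})=k)$. The sets $\hp(a_1),\dots,\hp(a_m)$
are disjoint, so
\[
P(K=k)\,P(X_u=x)=P(K=k,X_u=x)\le P(K=k)\prod_{i=2}^m\pi_i(k).
\]
Cancel $P(K=k)$ and multiply over the $q$ values of $k$. The inequality of
arithmetic and geometric means gives $\prod_k\pi_i(k)\le q^{-q}$. Hence
$P(X_u=x)\le q^{-(m-1)}$, and $X_u$ has at least $q^{m-1}$ states.

For $m=3$ this is Figure 7(a) of \citet{evans21}, where three-way equality is
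reported to be impossible. That is correct when all the variables are binary,
but the obstruction is the size of $X_u$. A common bit is possible as soon as
$X_u$ has four states.
\end{exm}

\begin{exm}\label{exm:nested}
Let $u\to a_i$ and $u\lrarr a_i$ for $i=1,2,3$, and put $A=\{a_1,a_2,a_3\}$.
The labelling $L_u=Q$ is closed, and
$\ee=\sum_i(e_i[a_i]-e_i[u])\in N(L)$. So $A$ is densely connected.

The maximal arid projection of this graph has the edges $u\to a_i$ and
$a_i\lrarr a_l$ for $i\ne l$, and it has the same nested Markov model
\citep{shpitser18}. Any two of $e_1,e_2,e_3$ are linearly independent, so the
projection has no non-zero local vectors. There $A$ is not densely connected,
although each pair in it is. Thus neither the nested model nor the list of
densely connected pairs determines the answer for triples.
\end{exm}

\begin{exm}\label{exm:limits}
Neither the density of $K$ nor piecewise smoothness can be omitted from
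Theorem \ref{thm:main}(c). Take the graph of the equations
\[
X_{u_i}=H_j+H_k,\qquad X_{a_i}=1\{X_{u_i}+H_i\in[0,\tfrac12)\},
\qquad\{i,j,k\}=\{1,2,3\},
\]
where the $H_i$ are uniform and addition is modulo one.

The set $A=\{a_1,a_2,a_3\}$ is not densely connected over any field. By (C1),
$L_{u_i}\subseteq Fe_i$, so every local vector is a multiple of some
$e_i[a_i]+e_j[u_j]+e_k[u_k]$. The coefficients of these three vectors on $R$
form a matrix of determinant $2$. If $2\ne0$, no non-trivial combination
vanishes on $R$, so $\ee\notin N(L)$. If $2=0$, the coefficients on $R$ of any
combination sum to zero. Then (C2) forces every $L_{u_i}=0$, and $N(L)=0$.

Nevertheless the displayed model isolates $A$. The vector $X_R$ is uniform,
since it is given by an integer matrix with non-zero determinant. The common
value $K$ is the indicator that $H_1+H_2+H_3\in[0,\frac12)$. Adding $\frac12$
to every $H_i$ preserves the law of $H$, fixes $X_R$ and flips $K$. So $K$ is
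a fair bit independent of $X_R$. This model is piecewise smooth, but $K$ has
no density.

Now take countably many independent copies. Use their bits as the binary
digits of $K$, and encode each of the other sequences as one real number by a
Borel isomorphism. This gives a measurable model that isolates $A$, in which
$K$ is uniform.
\end{exm}

\section{Discussion}\label{sec:disc}

The closure that defines densely connected pairs is the one-dimensional case
of a closure on subspaces. In higher dimensions it decides which sets of
variables can be made equal without any visible effect on the rest, both for
piecewise smooth and for additive models. The criterion uses information that
the nested Markov model discards (Example \ref{exm:nested}). Restricting a
model search to maximal arid graphs therefore preserves the possible pairwise
dependences, but can lose those among three or more variables.

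Two limits of these results should be kept in view. We have not characterized
agreement under arbitrary measurable equations, or for a discrete common value
under non-additive equations. In those settings dense connection is sufficient
but, by Example \ref{exm:limits}, not necessary. Also, the converse for
arbitrary joint laws in Theorem \ref{thm:joint} does not cover sets of four or
more vertices in which one member is an ancestor of another. Theorems
\ref{thm:main} and \ref{thm:add} place no restriction on the set or the graph.

\appendix

\section{Probabilistic Result}\label{sec:app}

We use the theorem of \citet{sard42} in the following form. Let $g$ be a
$C^\infty$ map from an open subset of $\RR^n$ to $\RR^d$, and call a point
\emph{critical} if the derivative there has rank less than $d$. Then the image
of the set of critical points is Lebesgue null. This image is
$\sigma$-compact, and hence Borel.

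\begin{lem}\label{lem:rank}
Let $H$ be a random vector with a Lebesgue density, and let $Z_0,\dots,Z_s$ be
random vectors. Let $E$ be a Borel set such that $Z_i=g_i(H)$ whenever
$H\in E$, where the $g_i$ are $C^\infty$ on an open set containing $E$.
Suppose that the measure $P(H\in E,\,(Z_0,\dots,Z_s)\in\cdot\,)$ is absolutely
continuous with respect to the product of the laws of the $Z_i$. Then, almost
surely on the event $H\in E$,
\[
\rank d(g_0,\dots,g_s)(H)=\sum_{i=0}^s\rank dg_i(H).
\]
\end{lem}

\begin{proof}
The left side is never larger than the right. The hypothesis passes to Borel
subsets of $E$. So, after splitting $E$ into finitely many parts, we may
assume that for each $i$ there is a fixed set $I_i$ of rows of $dg_i$ that is
a basis of its row space throughout $E$. Discard the indices with $I_i$ empty;
if none remain there is nothing to prove. Let $w_i$ and $W_i$ consist of the
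coordinates of $g_i$ and $Z_i$ in $I_i$, and put $w=(w_i)_i$ and $W=(W_i)_i$.
It suffices to show that $dw(H)$ has full row rank almost surely on $H\in E$.

Let $\nu_i$ be the law of $W_i$. Choose a Lebesgue null Borel set $S_i$
outside which $\nu_i$ is absolutely continuous. The map $w_i$ is a submersion
on a neighbourhood of $E$, and so is locally a coordinate projection after a
smooth change of variables. Hence $E\cap w_i^{-1}(S_i)$ is null, and
\begin{equation}\label{eq:null}
P(H\in E,\ W_i\in S_i)=0 .
\end{equation}

Let $S$ be the image of the critical points of $w$, which is null by Sard's
theorem. On $\prod_iS_i^c$ the measure $\bigotimes_i\nu_i$ is absolutely
continuous with respect to Lebesgue measure, so it gives zero mass to
$S\cap\prod_iS_i^c$. The hypothesis now gives
\[
P\Bigl(H\in E,\ W\in S\cap\prod_iS_i^c\Bigr)=0 .
\]
Together with \eqref{eq:null}, this shows that $P(H\in E,\,w(H)\in S)=0$. So,
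almost surely on $H\in E$, the point $H$ is not critical for $w$.
\end{proof}

\end{document}
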